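# Sharp Finite-Precision Limits of the Power-Iterate Krylov Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, and Zhang (2015) use the record of all power iterates as the block Lanczos sketch. They show that, in exact arithmetic, $O(\epsilon^{-1/2}\log n)$ iterations give a $(1+\epsilon)$ spectral norm approximation. We determine how far this guarantee extends to finite precision. On explicit diagonal matrices, the record computed from a Gaussian start in $b$-bit round-to-nearest arithmetic needs $\Omega(\epsilon^{-1/2}\log n+\log^2 n/(b\epsilon))$ iterations, provided that $b\ge\log_2 n$ and that the block size and $1/\epsilon$ are at most a small power of $n$.

We also find the worst-case iteration count up to a factor $1+o(1)$, over all runs with initial tangent at most $\beta$ and relative error at most $e^{-L}$ per step. This result assumes exact post-processing, $L\ge(1+\delta)\log\beta$, and block size and $1/\epsilon$ of order $\beta^{o(1)}$. The exact-arithmetic count requires about $2.54$ bits per iteration. For $\log\beta\ll L\ll\epsilon^{-1/2}\log\beta$, the count is asymptotically $\pi\log^2\beta/(8L\epsilon)$. Both directions rest on a solution, up to a polynomial factor, of Chebyshev's extremal problem with bounded coefficients.

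## 1. Introduction

The randomized power method computes a rank $k$ approximation of $M\in\mathbb R^{m\times n}$ by repeatedly multiplying a block $X\in\mathbb R^{m\times p}$ by $A=MM^T$. It attains relative spectral error $1+\epsilon$ in $O(\epsilon^{-1}\log n)$ iterations [6, 7]. Musco & Musco [12] showed that $d=O(\epsilon^{-1/2}\log n)$ iterations suffice if one keeps the whole record
$$K=[X,\ AX,\ \dots,\ A^dX].$$
Wang, Zhang, & Zhang [19] sharpened the error to $\sigma_{k+1}^2+\epsilon\sigma_{p+1}^2$. They also showed that $O(\epsilon^{-1/2}\log(\beta/\epsilon))$ iterations suffice from a warm start whose principal angle has tangent at most $\beta$.

A distinctive feature of [19] is that $K$ itself is the sketch: it is simply the stored output of subspace iteration. The authors argue that rounding does little harm at low accuracy, and they expect trouble at high accuracy. They do not say where the trouble begins or what it costs.

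The condition number of $K$ does not answer this question. It grows exponentially in $d$ [4], but an ill-conditioned sketch can still contain a good approximation. Existing lower bounds [2, 17, 20] do not answer it either. They assume exact products, so they cannot exceed the $\epsilon^{-1/2}$ rate.

This paper makes three contributions.

- We construct diagonal matrices on which ordinary round-to-nearest arithmetic limits the record, with no adversarial perturbations. If $p/\epsilon$ is at most a small power of $n$ and $\log_2n\le b=O(\log n)$, then $\Omega(\epsilon^{-1}\log n)$ iterations are necessary. This is the rate of the power method.
- We prove a matching upper bound for every run with sufficiently small per-step errors. Success and failure are governed by one explicit function, up to an additive $O(\log(pd/\epsilon))$. When $p/\epsilon=\beta^{o(1)}$, this gives the leading constant of the iteration count.
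- We determine, up to a factor $O(d^5)$, how large a degree $d$ polynomial can be at a point of $[1,4]$ when it is bounded on $[0,1]$ and its coefficients are bounded.

Section 2 fixes the notation, and Section 3 states the main theorems and compares them with earlier work. Section 4 solves the polynomial problem. Section 5 proves the lower bound and Section 6 the upper bound. The appendix contains the supporting lemmas.

## 2. Preliminaries

Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $0<\epsilon\le1/10$ and $1\le k\le p$.

### 2.1. Matrix Algebra and Records

Let $\lambda_i=\sigma_i^2$ and $u_i$ be the eigenvalues and eigenvectors of $A=MM^T$, in descending order. Write $U_\ell=[u_1,\dots,u_\ell]$, and let $M_\ell$ be the rank $\ell$ truncated SVD.

We use the principal angle of [8, 19]. The condition $\tan\theta_\ell(U_\ell,X)\le\beta$ means that there is a linear map $S:\mathrm{range}(U_\ell)\to\mathrm{range}(U_\ell)^\perp$ with $\|S\|_2\le\beta$ such that $z+Sz\in\mathrm{range}(X)$ for all $z\in\mathrm{range}(U_\ell)$.

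A *record* of depth $d$ is a matrix $K=[X_0,\dots,X_d]$ with blocks in $\mathbb R^{m\times p}$. Let $\Pi_j$ be the orthogonal projector onto $\mathrm{range}(X_j)$. The *defect* of the record is
$$\max_{0\le j<d}\|(I-\Pi_{j+1})A\,\Pi_j\|_2 .$$
Exact subspace iteration has defect zero, however its blocks are normalized. Standard error analysis [9] shows that $b$-bit subspace iteration with a Householder QR of each block has defect at most $\mathrm{poly}(m,n)2^{-b}\sigma_1^2$.

All operations performed on a finished record are taken to be exact. In particular, $Q$ denotes an orthonormal basis of $\mathrm{range}(K)$.

### 2.2. Floating-Point Arithmetic

Let $\mathbb F_b$ consist of zero and the numbers $\pm z2^e$ with integers $2^{b-1}\le z<2^b$ and $e$. There is no overflow or underflow. The map $\mathrm{fl}$ rounds to the nearest element of $\mathbb F_b$, with ties to even. It is odd, it commutes with scaling by powers of two, and $|\mathrm{fl}(x)-x|\le2^{-b}|x|$.

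The *$b$-bit record* is generated by
$$X_{j+1}=\mathrm{fl}\big(M\,\mathrm{fl}(M^TX_j)\big).$$
We use it only for diagonal $M$. Each entry of a product is then a single rounded multiplication, so the order of summation is irrelevant.

### 2.3. The Gain Function

For $0<\rho\le1$ and $x\ge1$, define
$$\tau(\rho)=\rho\int_0^1\sqrt{\frac{1-s}{s(1-\rho^2s^2)}}\,ds,\qquad
G_\rho(x)=\int_0^{\log x}\sqrt{\frac12+\frac12\sqrt{1+\frac{\rho^2}{\sinh^2(s/2)}}}\;ds .$$
Let $\tau_1=\tau(1)=\log(3+2\sqrt2)$ and $\rho(y)=\tau^{-1}(\min\{y,\tau_1\})$. The *gain* of $d$ iterations at log-precision $L>0$ is
$$\Gamma(d,L)=d\,G_{\rho(L/d)}(1+\epsilon).$$

**Lemma 2.1.** *The following hold.*

1. *The ratio $\tau(\rho)/\rho$ increases from $\pi/2$ to $\tau_1$.*
2. *The function $G_\rho(x)$ is increasing and concave in $x$. For $x>1$ it is strictly increasing in $\rho$, and $\log x\le G_\rho(x)\le G_1(x)=2\operatorname{arcsinh}\sqrt{x-1}$. In particular, $G_\rho(1+\epsilon)\le2\sqrt\epsilon<1$.*
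3. *$2\sqrt{\rho\epsilon}/(1+\epsilon)\le G_\rho(1+\epsilon)\le2\sqrt{\rho\epsilon}+\epsilon$.*
4. *For $t\ge1$, we have $\Gamma(td,L)\ge\sqrt t\,\Gamma(d,L)$ and $\Gamma(d,tL)\le\sqrt t\,\Gamma(d,L)$.*

The proof is in Appendix A.

## 3. Main Results

### 3.1. Gap-Independent Bounds

The first theorem bounds the error of the full projection onto the record. It therefore applies to every approximation, of any rank, whose columns lie in $\mathrm{range}(K)$.

**Theorem 3.1 (Lower Bound).** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $2^b\ge2^{12}d^2/\epsilon$, and $L=b\log2$.*

- ***(Random Start)** Suppose that*
$$\Gamma(d,L)\le\tfrac12\log n-C_0\log(pd/\epsilon).$$
*Then there is a diagonal $M\in\mathbb F_b^{n\times n}$ with $\sigma_1^2\le1+2\epsilon$ and $\sigma_{k+1}=\sigma_{p+1}=1$ for which the following holds. If $X_0$ is a rounded $n\times p$ standard Gaussian matrix, then with probability at least $0.9$ the $b$-bit record satisfies*
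$$\|M-KK^\dagger M\|_2^2>(1+\epsilon)\sigma_{k+1}^2.\tag{3.1}$$

- ***(Warm Start)** Suppose that*
$$\Gamma(d,L)\le\log\beta-C_0\log(pd/\epsilon).$$
*Then there are such a matrix $M$, of order at most $\beta^2$, and a block $X_0$ with $\tan\theta_k(U_k,X_0)\le\beta$, whose $b$-bit record satisfies (3.1). This record has defect at most $C_0pd^42^{-b}$.*

The proof is in Section 5.

Lemma 2.1 gives $\Gamma(d,L)\le\min\{2d\sqrt\epsilon,\ \sqrt{8Ld\epsilon/\pi}+d\epsilon\}$. Hence there is an absolute $c>0$ such that, for large $n$ with $p/\epsilon\le n^c$ and $b\ge\log_2n$, a random start needs
$$d\ \ge\ c\left(\frac{\log n}{\sqrt\epsilon}+\frac{\log^2n}{b\,\epsilon}\right)\tag{3.2}$$
iterations in the worst case.

The second theorem shows that the same function $\Gamma$ governs success.

**Theorem 3.2 (Upper Bound).** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, $\beta\ge1$, and $k\le\ell\le p$. Let $M$ be any matrix with $\sigma_{\ell+1}>0$. Let $K$ be any record with $\tan\theta_\ell(U_\ell,X_0)\le\beta$ and defect at most $e^{-L}\sigma_{\ell+1}^2$. If*
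$$\min\{\Gamma(d,L),\,L\}\ \ge\ \log\beta+C_0\log(kd/\epsilon),$$
*then*
$$\|M-Q(Q^TM)_k\|_2^2\le\sigma_{k+1}^2+\epsilon\,\sigma_{\ell+1}^2.$$

The proof is in Section 6.

The choice $\ell=k$ is the warm-start setting of [19]. The choice $\ell=p$ is its random-start setting, since a Gaussian $X_0$ has $\tan\theta_p(U_p,X_0)\le C\sqrt{mp}$ with probability $0.99$ [15, 18]. (We do not use the sharper estimate in [19, Theorem 4.1]. Its proof applies $\|C_1w\|_2\ge\sigma_k(C_1)\|w\|_2$ to a $k\times p$ matrix, which is not valid for $p>k$.)

To combine the two theorems, let $d_\star$ be the unique real solution of $\Gamma(d_\star,L)=\log\beta$. Let
$$d_0=\frac{\log\beta}{2\operatorname{arcsinh}\sqrt\epsilon}$$
be the Chebyshev count of exact arithmetic.

**Corollary 3.3 (Iteration Count).** *Fix $\delta>0$ and $t>1$. Let $\beta\to\infty$ with $\log(p/\epsilon)=o(\log\beta)$ and $L\ge(1+\delta)\log\beta$. Consider all matrices with $\sigma_{k+1}>0$, and all records with $\tan\theta_k(U_k,X_0)\le\beta$ and defect at most $e^{-L}\sigma_{k+1}^2$. For large $\beta$:*

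- *every such record of depth $\lceil td_\star\rceil$ satisfies $\|M-Q(Q^TM)_k\|_2^2\le(1+\epsilon)\sigma_{k+1}^2$;*
- *some such record of depth $\lfloor d_\star/t\rfloor$ satisfies (3.1), and it can be taken to be a $b$-bit record with $b\log2=(1+o(1))L$.*

*Moreover:*

1. *$d_\star\ge d_0$, with equality if and only if $L\ge\tau_1d_0$;*
2. *$d_\star=\Theta\big(\epsilon^{-1/2}\log\beta+\log^2\beta/(L\epsilon)\big)$;*
3. *if $\log\beta=o(L)$ and $L=o(\epsilon^{-1/2}\log\beta)$, then*
$$d_\star=(1+o(1))\,\frac{\pi\log^2\beta}{8L\epsilon}.$$

The proof is in Appendix A. The threshold in item 1 is $\tau_1/\log2\approx2.54$ bits per iteration.

### 3.2. Comparisons with Earlier Work

Table 1 summarizes the iteration counts.

**Table 1.** Iterations needed by the record. The rows for this paper hold under the assumptions of (3.2) and Corollary 3.3.

| source | arithmetic | start | iterations |
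|---|---|---|---|
| [12, 19] | exact | random | $O(\epsilon^{-1/2}\log n)$ |
| [2] | exact | random, $k=1$ | $\Omega(\epsilon^{-1/2}\log n)$ |
| [19] | exact | warm | $O(\epsilon^{-1/2}\log(\beta/\epsilon))$ |
| this paper | $b$ bits | random | $\Omega(\epsilon^{-1/2}\log n+\log^2n/(b\epsilon))$ |
| this paper | relative defect $e^{-L}$ | warm | $(1+o(1))\,d_\star$ |

**Lower bounds.** Simchowitz, El Alaoui, & Recht [17] proved query lower bounds for PCA. Bakshi & Narayanan [2] proved that rank one spectral approximation needs $\Omega(\epsilon^{-1/2}\log n)$ products. Zhang et al. [20] recently proved $\Omega(\min\{n,k\epsilon^{-1/2}\})$ for rank $k$.

Those results cover all algorithms. Ours concerns the sketch of [19], for which it is larger by a factor of order $\log n/(b\sqrt\epsilon)$ when precision is limited. From [2] we borrow the idea of a grid of singular values with high multiplicities.

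**Inexact iterations.** Hardt & Price [8] analyzed the noisy power method, using only its last iterate. Three-term recurrences are known to tolerate errors far better than the record does. See [13] for the Lanczos method for matrix functions, and [1] for the accelerated power method with a spectral gap. Theorem 3.1 therefore limits the record, and not Krylov methods in general.

**Polynomials with bounded coefficients.** Scieur, d'Aspremont, & Bach [16] and Barré, Taylor, & d'Aspremont [3] studied Chebyshev problems with a coefficient penalty or constraint, normalized differently from ours. The latter paper gives exact values in narrow parameter ranges and upper bounds elsewhere. Borwein & Erdélyi [5] proved related Markov-type inequalities.

The order of $\Gamma$ can be guessed from the polynomials $T_t(2x^s-1)$, where $T_t$ is the Chebyshev polynomial. These give the constant $\tau_1/4$ in place of the optimal $\pi/8$. Our method follows weighted potential theory [14]; the new ingredient is the explicit extremal function.

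## 4. Analysis of Polynomials with Bounded Coefficients

For a real polynomial $P(x)=\sum_{j=0}^dc_jx^j$ and $0<\eta<1$, write
$$\|P\|_1=\sum_j|c_j|,\qquad\|P\|_{[0,1]}=\max_{[0,1]}|P|,\qquad\|P\|_\eta=\max\{\|P\|_{[0,1]},\ \eta\|P\|_1\}.$$
The first term in $\|P\|_\eta$ measures what the filter $P$ leaves of the unwanted spectrum. The second measures the rounding error that it amplifies.

**Theorem 4.1.** *Let $d\ge2$, $L=\log(1/\eta)$, and $G=G_{\rho(L/d)}$. For $1\le x\le4$,*
$$\frac{e^{dG(x)}}{Cd^5}\ \le\ \max\{|P(x)|:\ \deg P\le d,\ \|P\|_\eta\le1\}\ \le\ e^{dG(x)}.$$

The proof uses the following lemma, which is proved in Appendix B. Let $\mathcal A_\rho=\{e^{i\theta}:|\sin(\theta/2)|\ge\rho\}$.

**Lemma 4.2.** *The function $G_\rho$ extends to a continuous subharmonic function on $\mathbb C$ with these properties.*

1. *It equals $0$ on $[0,1]$ and $\tau(\rho)$ on $\mathcal A_\rho$. It is at most $\tau(\rho)$ on the closed unit disk.*
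2. *It is harmonic off $[0,1]\cup\mathcal A_\rho$. If $\rho=1$, it is harmonic off $[0,1]$.*
3. *$G_\rho(z)-\log|z|$ is bounded near infinity, and $G_\rho(z)\le\tau_1+\log^+|z|$.*
4. *$|G_\rho(z)-G_\rho(z')|\le C|z-z'|^{1/2}$ for $|z|,|z'|\le5$, uniformly in $\rho$.*

*Proof of Theorem 4.1.* Put $\rho=\rho(L/d)$. Then $d\tau(\rho)\le L$, with equality if $\rho<1$.

(1) *Upper bound.* Let $\|P\|_\eta\le1$, and consider $\log|P|-dG$. This function is subharmonic wherever $G$ is harmonic, and it is bounded above near infinity. It is nonpositive on $[0,1]$. If $\rho<1$, it is also nonpositive on $\mathcal A_\rho$, because $|P|\le\|P\|_1\le e^L$ there. By the maximum principle it is nonpositive everywhere.

(2) *Lower bound.* We use Hörmander's estimate [10, Theorem 4.4.2]. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with
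$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

Let $D=d-1$, $r=d^{-2}$, and $\varphi=2DG+2\log|z-x|$. Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ for $|z-x|\le r/2$, vanishes for $|z-x|\ge r$, and has $|\bar\partial\chi|\le C/r$.

By Lemma 4.2(4), $DG$ varies by at most $C$ on each disk of radius $r$ used below. Hence
$$\int|\bar\partial\chi|^2e^{-\varphi}\le Cd^4e^{-2DG(x)}.$$
Solve $\bar\partial v=\bar\partial\chi$ with Hörmander's bound, and put $P=\chi-v$. Then $P$ is entire. Since $|v|^2|z-x|^{-2}$ is integrable near $x$, we have $v(x)=0$ and $P(x)=1$. Using $|z-x|^2\le C(1+|z|^2)$, we obtain
$$\int|P|^2e^{-2DG}(1+|z|^2)^{-3}\le Cd^4e^{-2DG(x)}.\tag{4.1}$$

By Lemma 4.2(3), $|P|^2|z|^{-2D-6}$ is integrable over $|z|>1$. Monomials are orthogonal on circles, so $P$ is a polynomial of degree at most $D+1=d$.

For $|z|\le1$, the mean value inequality on a disk of radius $r$ and (4.1) give
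$$|P(z)|\le Cd^4e^{DG(z)-DG(x)}\le Cd^4e^{DG(z)}e^{-dG(x)}.$$
Thus $|P|\le Cd^4e^{-dG(x)}$ on $[0,1]$. On the unit circle, the same bound holds with an extra factor $e^L$. Cauchy's estimate for the $d+1$ coefficients yields $\|P\|_\eta\le Cd^5e^{-dG(x)}$.

Replacing each coefficient by its real part preserves $P(x)=1$ and does not increase $\|P\|_\eta$. Rescaling completes the proof. ∎

## 5. Analysis of Rounding Errors

In this section $\eta=2^{-b}$, $d\ge2$, and $2^b\ge2^{12}d^2/\epsilon$. The main task is to show that rounding errors cannot be canceled by any linear combination of the iterates.

### 5.1. A Single Coordinate

For $s\in\mathbb F_b$, let $\phi_s(x)=\mathrm{fl}(sx)$. Suppose that $s$ is a diagonal entry of $M$. Each entry in the corresponding row of $X_j$ then has the form
$$\xi_j=\phi_s^{2j}(\mathrm{fl}(g)),\qquad g\sim\mathcal N(0,1).$$
At most $2d+1$ roundings occur, so
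$$\xi_j=s^{2j}g\,(1+\delta_j),\qquad|\delta_j|\le5d\eta.\tag{5.1}$$

Let $H$ be the least power of two with $H^2\ge(2d+2)2^b$, and put $s_0=1-1/H$. Multiplication by $s_0$ lowers the integer significand by an amount that changes only occasionally. Many orbits are therefore linear except for one kink, and a second difference isolates that kink.

**Lemma 5.1.** *For $s=s_0$ and every $P=\sum_{j=0}^dc_jx^j$,*
$$\Pr\Big[\Big|\sum_jc_j\xi_j\Big|\ge\frac{\eta\|P\|_1}{6d}\Big]\ge\frac1{2240\,d}.$$

*Proof.* Put $W=2^b/H$. The choice of $H$ gives $H\ge(2d+2)W$ and $W^2>2^b/(12d)$. In particular, $W\ge16$ and $s_0\in\mathbb F_b$. Write $\phi=\phi_{s_0}$.

For integers $W/2+1\le a\le W-1$, let $I_a$ be the set of integers strictly between $(a-\frac12)H$ and $(a+\frac12)H$. If $z\in I_a$, then both $z$ and $s_0z=z-z/H$ lie in $(2^{b-1},2^b)$. In this interval the floating-point numbers are the integers. Therefore
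$$\phi(z)=z-a\qquad(z\in I_a).$$

Choose $j$ with $|c_j|\ge\|P\|_1/(d+1)$. Call an integer $z_0$ *good* if
$$z_0=(a-\tfrac12)H+2ja+w,\qquad W/2+2\le a\le W-1,\quad1\le w\le a-1.$$
Let $z_i=\phi^i(z_0)$. Since $(2d+1)a<H$, we have $z_i\in I_a$ for $0\le i\le2j$, and $z_i\in I_{a-1}$ for $2j<i\le2d+1$. Consequently, for $0\le i\le2d$,
$$z_i-2z_{i+1}+z_{i+2}=\begin{cases}1,&i=2j,\\0,&i\ne2j.\end{cases}$$

Define $v(z)=\sum_{i=0}^dc_i\phi^{2i}(z)$. Then
$$v(z_0)-2v(z_1)+v(z_2)=c_j.$$
So at least one of $z_0,z_1,z_2$ satisfies $|v|\ge|c_j|/4$. Call such a point a *witness*.

There are at least $(W/2-2)(W/2)\ge3W^2/16$ good integers. The map $\phi$ is at most two-to-one on $\bigcup_aI_a$, because the preimages of an integer lie in an interval of length $1/s_0<2$. Each witness therefore arises from at most $1+2+4=7$ good integers. Hence there are at least $3W^2/112\ge2^b/(448d)$ witnesses.

For each witness $z$, the event $\mathrm{fl}(g)=\eta z$ has probability at least $\eta/5$, since the Gaussian density exceeds $1/5$ on $[1/2,1]$. On that event,
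$$\Big|\sum_ic_i\xi_i\Big|=\eta|v(z)|\ge\frac{\eta\|P\|_1}{4(d+1)}\ge\frac{\eta\|P\|_1}{6d}.\qquad∎$$

Let $N$ be the least power of two with $N\ge8d^2$. For $1\le\nu\le N$, put $s_\nu=\nu/N\in\mathbb F_b$.

**Lemma 5.2.** *For every $P$ of degree at most $d$, there is $s\in\{s_0,\dots,s_N\}$ for which*
$$\Pr\Big[\Big|\sum_jc_j\xi_j\Big|\ge\frac{\|P\|_\eta}{120d^2}\Big]\ge\frac1{2240\,d}.$$

*Proof.* If $\|P\|_{[0,1]}\le20d\eta\|P\|_1$, then $\|P\|_\eta\le20d\eta\|P\|_1$, and Lemma 5.1 applies.

Otherwise $\|P\|_\eta=\|P\|_{[0,1]}$. Markov's inequality for polynomials gives $|P'|\le2d^2\|P\|_{[0,1]}$ on $[0,1]$. Every point of $[0,1]$ is within $2/N$ of some $s_\nu^2$ with $\nu\ge1$. Hence $|P(s_\nu^2)|\ge\|P\|_{[0,1]}/2$ for some $\nu$. For this $\nu$, (5.1) gives
$$\Big|\sum_jc_j\xi_j\Big|\ge|g|\,\big(|P(s_\nu^2)|-5d\eta\|P\|_1\big)\ge|g|\,\|P\|_\eta/4.$$
The claim follows because $\Pr[|g|\ge1]>0.3$. ∎

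### 5.2. The Hard Matrix

Let $\sigma$ be the least positive element of $\mathbb F_b$ with $\sigma^2\ge1+\epsilon+\epsilon/d$, and put $\lambda=\sigma^2$. Floating-point numbers in $[1,2)$ are $2\eta$ apart, and $5\eta\le\epsilon/d$. Thus
$$1+\epsilon+\epsilon/d\le\lambda\le1+\epsilon+2\epsilon/d.\tag{5.2}$$

Let $M$ be the $n\times n$ diagonal matrix defined as follows.

- The first $k$ diagonal entries equal $\sigma$.
- Each of $s_0,\dots,s_N$ occurs $h=\lfloor(n-k)/(N+1)\rfloor$ times.
- Any remaining entries equal $1$.

Index a vector $c\in\mathbb R^{p(d+1)}$ by the block $j$ and the column $l$. Put $P_l(x)=\sum_jc_{jl}x^j$ and $\|c\|_\eta=\max_l\|P_l\|_\eta$.

**Lemma 5.3.** *Let $n\ge Cpd^9$ with $C$ sufficiently large. Suppose that the last $n-k$ rows of $X_0$ are rounded standard Gaussian. With probability at least $0.99$, whatever the first $k$ rows are, the $b$-bit record satisfies*
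$$\|Kc\|_2\ge\frac{\sqrt n}{Cd^4}\,\|c\|_\eta\qquad\text{for all }c.\tag{5.3}$$

*Proof.* We use the small-ball method [11]. Group the rows of $K$ by their diagonal value $s_\nu$, with $h$ rows in each group. Within a group, the rows are independent and identically distributed.

Fix $c$, choose $l$ with $\|P_l\|_\eta=\|c\|_\eta$, and choose the group given by Lemma 5.2. For a row $\zeta$ of that group, $\zeta^Tc$ is a sum of $p$ independent symmetric variables, one for each column of $X_0$.

Adding an independent variable to a symmetric one at most halves its two-sided tail probability. Passing to one tail halves it again. Hence
$$\Pr\Big[\zeta^Tc\ge\frac{\|c\|_\eta}{120d^2}\Big]\ge\pi_0,\qquad\pi_0=\frac1{8960\,d}.$$

Half-spaces in $\mathbb R^{p(d+1)}$ have VC dimension at most $2pd$. In each group, the largest difference between the empirical and true probabilities of a half-space therefore has expectation at most $C\sqrt{pd/h}$ [18, Theorem 8.3.23].

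There are at most $16d^2$ groups, and $h\ge n/(Cd^2)$. By Markov's inequality and a union bound, all these differences are at most $\pi_0/2$, except with probability $Cd^{9/2}\sqrt{p/n}\le0.01$.

On this event, for every $c$, at least $h\pi_0/2$ entries of $Kc$ are at least $\|c\|_\eta/(120d^2)$. This gives (5.3). ∎

### 5.3. Proof of Theorem 3.1

Write $G=G_{\rho(L/d)}$ and $\Gamma=\Gamma(d,L)$.

(1) *Random start.* The hypothesis implies $n\ge(pd/\epsilon)^{2C_0}$, and $pd/\epsilon\ge20$. For large $C_0$, Lemma 5.3 therefore applies and $h\ge p$. The latter gives $\sigma_{k+1}=\sigma_{p+1}=1$.

By (5.2) and the concavity of $G$,
$$dG(\lambda)\le(d+2)\,G(1+\epsilon)\le\Gamma+2.$$
Let $x$ be the first row of $X_0$. Use the error bound in (5.1), Theorem 4.1, and $\lambda^d\le e^{dG(\lambda)}$. They give
$$|(Kc)_1|\le\sum_l|x_l|\Big(|P_l(\lambda)|+5d\eta\|P_l\|_1\lambda^d\Big)\le6d\,e^{\Gamma+2}\,\|x\|_1\|c\|_\eta.$$
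Dividing by (5.3), we obtain
$$\|KK^\dagger e_1\|_2=\max_{c\ne0}\frac{|(Kc)_1|}{\|Kc\|_2}\le\frac{Cd^5\|x\|_1e^\Gamma}{\sqrt n}.$$

With probability at least $0.99$, we have $\|x\|_1\le100p$. For large $C_0$, the hypothesis then gives $\|KK^\dagger e_1\|_2^2<\epsilon/(2d)$. Therefore
$$\|M-KK^\dagger M\|_2^2\ge\lambda\big(1-\|KK^\dagger e_1\|_2^2\big)>\lambda-\epsilon/d\ge1+\epsilon.$$

(2) *Warm start.* Take $n=\lfloor\beta^2/(200p)\rfloor$. Then $\frac12\log n\ge\log\beta-\log(pd/\epsilon)$. After increasing $C_0$ by one, the hypothesis of part (1) holds.

Let the first $k$ rows of $X_0$ be $[I_k,\,0]$. Choose the other rows so that (5.3) holds and their squared Frobenius norm is at most $200np$. Rounded Gaussian rows have both properties with probability at least $0.98$.

The first $k$ columns show that $\tan\theta_k(U_k,X_0)\le\sqrt{200np}\le\beta$. Since $\|x\|_1=1$, part (1) gives (3.1).

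It remains to bound the defect. Since $\lambda^d\le e^{\Gamma+2}\le e^2\sqrt n$, we have $\|X_j\|_F\le C\sqrt{np}$. Entrywise, $|AX_j-X_{j+1}|\le3\eta|X_j|$. Applying (5.3) to the monomials $P_l(x)=z_lx^j$ gives $\|X_jz\|_2\ge\sqrt n\,\|z\|_\infty/(Cd^4)$. Hence
$$\|(I-\Pi_{j+1})AX_jz\|_2\le3\eta\|X_j\|_F\|z\|_2\le Cpd^4\eta\,\|X_jz\|_2.\qquad∎$$

## 6. Convergence Bounds for Inexact Records

In this section we scale $M$ so that $\sigma_{\ell+1}=1$, and we put $\eta=e^{-L}$.

### 6.1. Shadowing an Exact Iteration

Errors that are propagated forward grow like $\lambda_1^j$. To avoid this, we propagate their leading components backward in time, as in the usual proof of the shadowing lemma.

**Lemma 6.1.** *Let $\tan\theta_\ell(U_\ell,X_0)\le\beta$ with $\beta\ge1$. Suppose that the defect is at most $\eta$, and that $4\eta d\beta\le1$. For each $i\le\ell$, there are vectors $y_j\in\mathrm{range}(X_j)$ and $w\perp\mathrm{range}(U_\ell)$ such that*
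$$y_j=\lambda_i^ju_i+A^jw+r_j\qquad(0\le j\le d),$$
*where*
$$\|r_j\|_2\le E:=2\eta d(\lambda_i^{d-1}+\beta),\qquad\|w\|_2\le\beta(1+E).$$

*Proof.* Let $\Pi=U_\ell U_\ell^T$, and let $S$ be the map from Section 2.1. Put $E_j=-(I-\Pi_{j+1})A\Pi_j$. Then $\|E_j\|_2\le\eta$, and $A+E_j$ maps $\mathrm{range}(X_j)$ into $\mathrm{range}(X_{j+1})$.

Given any vectors $y_0,\dots,y_{d-1}$, define
$$r_j=\sum_{s<j}A^{j-1-s}(I-\Pi)E_sy_s-\sum_{s=j}^{d-1}A^{j-1-s}\,\Pi E_sy_s,\qquad w=S(u_i+r_0).$$
The negative powers act on $\mathrm{range}(\Pi)$, where $A\succeq I$. The nonnegative powers act on its complement, where $0\preceq A\preceq I$. Hence
$$\|r_j\|_2\le\eta d\max_{s<d}\|y_s\|_2,\qquad r_0\in\mathrm{range}(\Pi),\qquad r_{j+1}=Ar_j+E_jy_j.$$

Consider the affine map
$$(y_j)_{j<d}\mapsto(\lambda_i^ju_i+A^jw+r_j)_{j<d}$$
in the norm $\max_j\|y_j\|_2$. Its linear part has norm at most $(1+\beta)\eta d\le1/2$. Its constant term has norm at most $\lambda_i^{d-1}+\beta$. It therefore has a fixed point of norm at most $2(\lambda_i^{d-1}+\beta)$, which gives the bounds on $r_j$ and $w$.

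Define $y_d$ by the same formula. Then
$$y_0=(u_i+r_0)+S(u_i+r_0)\in\mathrm{range}(X_0),\qquad y_{j+1}=(A+E_j)y_j.$$
By induction, $y_j\in\mathrm{range}(X_j)$ for every $j$. ∎

### 6.2. Proof of Theorem 3.2

Write $G=G_{\rho(L/d)}$ and $\Gamma=\Gamma(d,L)$. Put
$$\epsilon'=\epsilon(1-1/d),\qquad\gamma=\sqrt{\epsilon/(kd)}.$$
For large $C_0$, the hypothesis gives $16\eta d\beta\le\gamma$ and $\Gamma\ge\log(4\beta/\gamma)$.

Let $q$ be the number of indices $i\le k$ with $\lambda_i>1+\epsilon'$. Since $\lambda_{k+1}\ge1$, we have $\lambda_{q+1}\le\lambda_{k+1}+\epsilon'$. By Lemma C.1, it suffices to prove
$$\sqrt{\lambda_i}\,\mathrm{dist}\big(u_i,\mathrm{range}(K)\big)\le\gamma\qquad(i\le q),\tag{6.1}$$
because the squared error is then at most $\lambda_{k+1}+\epsilon'+k\gamma^2=\lambda_{k+1}+\epsilon$.

Fix $i\le q$, and take the vectors from Lemma 6.1.

(1) Suppose that $\lambda_i^{d-1}\ge4\beta/\gamma$. Then $E\le4\eta d\lambda_i^{d-1}$, and the last iterate suffices:
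$$\lambda_i\,\big\|\lambda_i^{-d}y_d-u_i\big\|_2\le\frac{\beta+2\beta E}{\lambda_i^{d-1}}\le\frac\gamma4+8\eta d\beta\le\gamma.$$

(2) Suppose that $\lambda_i^{d-1}<4\beta/\gamma$. Then $E\le10\eta d\beta/\gamma\le1$ and $\|w\|_2\le2\beta$. Also, $(d-1)\log\lambda_i<\Gamma\le2d\sqrt\epsilon$, so $\lambda_i<4$.

By concavity,
$$dG(\lambda_i)\ge dG(1+\epsilon')\ge(d-1)G(1+\epsilon)\ge\Gamma-1.$$
Theorem 4.1 therefore gives $P=\sum_jc_jx^j$ with $\|P\|_\eta\le1$ and $P(\lambda_i)\ge e^\Gamma/(Cd^5)$. For large $C_0$, this is at least $22d\beta/\gamma^2$. Moreover,
$$\Big\|\sum_jc_jy_j-P(\lambda_i)u_i\Big\|_2\le\|P(A)w\|_2+\|P\|_1E\le2\beta+\frac{10d\beta}\gamma\le\frac{11d\beta}\gamma.$$
Dividing by $P(\lambda_i)$ and using $\sqrt{\lambda_i}\le2$ proves (6.1). ∎

## 7. Conclusions and Discussions

We have determined how much of the acceleration in [19] survives inexact arithmetic. In the regime of Corollary 3.3, the record retains the Chebyshev count with about $2.54$ bits per iteration. With fewer bits, its iteration count eventually grows like $1/\epsilon$. A single diagonal example shows this for both random and warm starts.

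The results have the following limits.

- The two theorems leave an additive window of $O(\log(pd/\epsilon))$ with an unoptimized constant. The leading constants are therefore asymptotic, and they are not predictions for a particular hardware format.
- The upper bound needs $L$ to exceed $\log\beta$, because larger errors can erase the leading components of the start. We do not prove a matching upper bound below that precision.
- The floating-point example uses the unnormalized recurrence of [19]. It establishes optimality over all records with a given defect, but it does not analyze the particular rounding errors of a per-block QR.
- The post-processing of the record is assumed to be exact.

## Appendix A. Proofs of Lemma 2.1 and Corollary 3.3

*Proof of Lemma 2.1.*

(1) The integrand of $\tau(\rho)/\rho$ increases with $\rho$. The endpoint values are
$$\int_0^1\sqrt{\frac{1-s}s}\,ds=\frac\pi2,\qquad\int_0^1\frac{ds}{\sqrt{s(1+s)}}=\tau_1.$$

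(2) Let $f_\rho(s)$ be the integrand of $G_\rho$. It is at least $1$, decreasing in $s$, and strictly increasing in $\rho$. Also, $G_\rho'(x)=f_\rho(\log x)/x$ and $f_1(\log x)^2=x/(x-1)$. All the claims follow.

(3) We have
$$\frac\rho{2\sinh(s/2)}\le f_\rho(s)^2\le1+\frac\rho s.$$
For the upper bound, integrate $1+\sqrt{\rho/s}$. For the lower bound, substitute $x=e^s$ and use $2\sinh(s/2)=(x-1)/\sqrt x$.

(4) Item 1 implies $\rho(ty)\le t\rho(y)$. If $\rho\le\rho'\le t\rho$, then $f_{\rho'}^2\le tf_\rho^2$. Hence $G_{\rho(ty)}\le\sqrt t\,G_{\rho(y)}$, which gives both inequalities. ∎

*Proof of Corollary 3.3.* The function $\Gamma(\cdot,L)$ is continuous and increases from $0$ to $\infty$, so $d_\star$ is well defined. Lemma 2.1(2) gives
$$d_0\le d_\star\le\frac{\log\beta}{\log(1+\epsilon)}.$$
Thus $d_\star\to\infty$ and $\log(pd_\star/\epsilon)=o(\log\beta)$.

For $d=\lceil td_\star\rceil$, Lemma 2.1(4) gives $\Gamma(d,L)\ge\sqrt t\log\beta$. Theorem 3.2 therefore applies with $\ell=k$.

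For $d=\lfloor d_\star/t\rfloor$, take the least $b$ with $C_0pd^42^{-b}\le e^{-L}$. Then $b\log2=(1+o(1))L$, and $2^b\ge2^{12}d^2/\epsilon$ for large $\beta$. By Lemma 2.1(4),
$$\Gamma(d,b\log2)\le(1+o(1))\,t^{-1/2}\log\beta.$$
The warm-start part of Theorem 3.1 therefore applies.

Item 1 holds because $G_\rho$ is strictly increasing in $\rho$, and $\rho(L/d_0)=1$ exactly when $L\ge\tau_1d_0$.

For item 2, write $\rho=\rho(L/d_\star)=\Theta(\min\{1,L/d_\star\})$. Lemma 2.1(3) gives
$$\frac{2d_\star\sqrt{\rho\epsilon}}{1+\epsilon}\le\log\beta\le2d_\star\sqrt{\rho\epsilon}+d_\star\epsilon.\tag{A.1}$$
The left inequality gives the upper bound on $d_\star$. On the right, one of the two terms is at least $\frac12\log\beta$. Since $L\ge\log\beta$, either case gives $d_\star=\Omega(\log^2\beta/(L\epsilon))$. Together with $d_\star\ge d_0$, this proves item 2.

Under the assumptions of item 3, we have $\epsilon\to0$. Item 2 gives $L/d_\star\to0$ and $d_\star\epsilon=o(\log\beta)$. Hence $\rho\sim2L/(\pi d_\star)$, and (A.1) becomes $\log\beta\sim\sqrt{8Ld_\star\epsilon/\pi}$. ∎

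## Appendix B. Proof of Lemma 4.2

**An algebraic function.** Let $\psi(z)=z/(z-1)^2$. It maps both the inside and the outside of the unit circle into $\mathbb C\setminus(-\infty,-1/4]$. It also satisfies
$$\psi(1/\bar z)=\overline{\psi(z)},\qquad\operatorname{Im}\psi(z)=\frac{(1-|z|^2)\operatorname{Im}z}{|1-z|^4},\qquad\psi(e^{i\theta})=-\frac1{4\sin^2(\theta/2)}.$$
The principal root $R=\sqrt{1+4\rho^2\psi}$ is therefore analytic off the circle, with $\operatorname{Re}R>0$. At each point $e^{i\theta}\ne1$ it has continuous one-sided limits, and these are conjugate to each other.

Define
$$F=\frac{1+R}2\quad(|z|>1),\qquad F=\frac{1-R}2\quad(|z|<1).$$
Then $F(F-1)=\rho^2\psi$. On the circle there are two cases.

- On $\mathcal A_\rho$, the limit of $R$ lies in $[0,1)$. Hence $F_{\rm out}\ge F_{\rm in}>0$.
- Elsewhere, except at $1$, the limits of $R$ are purely imaginary. Hence $F_{\rm out}=F_{\rm in}$, and $F$ is analytic across the circle. Here $\operatorname{Re}F=1/2$ and $|F|=\rho/(2|\sin(\theta/2)|)$.

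The function $F$ takes a value in $(-\infty,0]$ only when $|z|<1$ and $\psi(z)\ge0$, that is, when $z\in[0,1)$. Thus the principal root $f=\sqrt F$ is analytic off $[0,1]\cup\mathcal A_\rho$. Its real part is positive there and extends continuously by zero to $[0,1)$.

Inside the disk, $|1-F|\ge1/2$, so $|F|\le2|\psi|$. On both sides of the circle, $|F|\le1+|\psi|^{1/2}$. These bounds give
$$|f(z)/z|\le C\big(|z|^{-1/2}+|z-1|^{-1/2}\big)\qquad(|z|\le5).\tag{B.1}$$
Near infinity, $f=1+O(1/|z|)$.

**The potential.** Define
$$G(re^{i\theta})=\int_0^r\operatorname{Re}f(te^{i\theta})\,\frac{dt}t.$$
By (B.1) and dominated convergence, $G$ is continuous. It is nonnegative, nondecreasing along rays, symmetric under conjugation, and zero on $[0,1]$. Since $4\psi(e^s)=1/\sinh^2(s/2)$, it agrees with $G_\rho$ on $[1,\infty)$.

In the disk slit along $[0,1)$, the function $G$ is the real part of a primitive of $f(z)/z$. Take also a primitive on the exterior slit along $(1,\infty)$.

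Along the circle, the real parts of these two primitives have $\theta$-derivatives $-\operatorname{Im}f_{\rm in}$ and $-\operatorname{Im}f_{\rm out}$. These are equal in both of the cases above. We can therefore choose the second primitive so that the real parts agree on the circle. Its real part is then $G$, because the radial derivatives agree.

It follows that
$$r\,\partial_rG=\operatorname{Re}f,\qquad\partial_\theta G=-\operatorname{Im}f.$$
These derivatives are continuous across $(1,\infty)$ and across the circle away from $\mathcal A_\rho\cup\{1\}$. Hence $G$ is harmonic off $[0,1]\cup\mathcal A_\rho$. If $\rho=1$, then $\mathcal A_\rho=\{-1\}$ is a removable singularity. This proves item 2.

**Boundary values.** Let $\theta_0=2\arcsin\rho$. For $0<\theta<\theta_0$,
$$|\partial_\theta G(e^{i\theta})|=\sqrt{\frac{|F|-\operatorname{Re}F}2}=\frac12\sqrt{\frac\rho{\sin(\theta/2)}-1}.$$
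This derivative never vanishes, and it is positive because $G\ge0=G(1)$. On $\mathcal A_\rho$ the derivative is zero.

Integrating over $(0,\theta_0)$ with the substitution $\sin(\theta/2)=\rho s$ gives $G=\tau(\rho)$ on $\mathcal A_\rho$. Monotonicity along the circle and along rays now gives item 1.

**Subharmonicity and growth.** Across the interior of $\mathcal A_\rho$, the radial derivative jumps by $f_{\rm out}-f_{\rm in}\ge0$. By Green's formula, $\Delta G\ge0$ there. On $[0,1]$, the sub-mean inequality holds because $G\ge0$ and $G$ vanishes there. The endpoints of $\mathcal A_\rho$ are removable because $G$ is continuous. Thus $G$ is subharmonic on $\mathbb C$.

The estimate $f=1+O(1/|z|)$ shows that $G-\log|z|$ is bounded near infinity. The maximum principle on $|z|>1$ then gives item 3.

Finally, $|\nabla G|=|f(z)/z|$ off $[0,1]\cup\mathcal A_\rho$. Integrating (B.1) along segments, and using continuity, gives item 4. ∎

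## Appendix C. Analysis of the Matrix Norm Error

The following lemma is essentially due to Gu [6]. We include its short proof.

**Lemma C.1.** *For $0\le q\le k$,*
$$\|M-Q(Q^TM)_k\|_2^2\le\sigma_{q+1}^2+\sum_{i\le q}\sigma_i^2\,\mathrm{dist}\big(u_i,\mathrm{range}(Q)\big)^2.$$

*Proof.* The matrices $B=Q(Q^TM)_q$ and $Q(Q^TM)_k$ are orthogonal projections of $M$ onto nested subspaces. It therefore suffices to bound $\|M-B\|_2$.

Among matrices of rank at most $q$ with columns in $\mathrm{range}(Q)$, the matrix $B$ minimizes the Frobenius error. Hence
$$\|M-B\|_F^2\le\|M-QQ^TM_q\|_F^2=\sum_{j>q}\sigma_j^2+\|(I-QQ^T)M_q\|_F^2.$$
The last term is the sum in the statement. Weyl's inequality gives $\sigma_j(M-B)\ge\sigma_{j+q}$. Subtracting the squares of these bounds for $j\ge2$ proves the lemma. ∎
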